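# Learning a Time Series from the Optimal Number of Dynamic Time Warping Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary time series of length at most $n$ can be learned exactly from its dynamic time warping (dtw) distances to $O(n)$ queries, provided the queries may use a few values besides 0 and 1. Counting gives a lower bound of $\Omega(n/\log n)$. The gap between these bounds has remained open, even for adaptive learners. We show that the lower bound is tight: $O(n/\log n)$ non-adaptive queries of linear length suffice. The queries are explicit, use seven auxiliary values that do not depend on $n$, and can be decoded in polynomial time. For every fixed number $a\ge7$ of auxiliary values, the optimal number of queries is $n/(a\log n)$ up to absolute constant factors. We also determine the query complexity of time series with $k$ levels under the squared cost, when the query values may depend on $n$.

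## 1 Introduction

Many learning methods access a time series only through its distances to other time series. A common example represents a series by its dynamic time warping (dtw) distances [12] to a list of prototypes and passes this vector to a classifier [9]. How many prototypes are needed for such a representation to lose no information? In the language of learning theory, this is the number of non-adaptive distance queries needed to identify a hidden series.

For the Hamming distance on $\{0,1\}^n$, the question is the classical coin-weighing problem, and the answer is $\Theta(n/\log n)$ [3, 4, 10]. Hu, Li, Woodruff, Zhang, and Zhang [7] initiated its study for distances that involve an alignment. They showed that binary dtw-queries cannot identify every binary series, so that auxiliary query values are necessary. They obtained $n+1$ adaptive queries with one auxiliary value, $n^2+n$ non-adaptive queries with one, and $n+2$ non-adaptive queries with two. Recent work [1] reduced the quadratic bound to $3n$. The lower bound for any constant number of auxiliary values is $\Omega(n/\log n)$ [7]. To our knowledge, no sublinear upper bound has been published.

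Thus, known learners extract a constant number of bits per query, although an answer could carry a logarithmic number. Coin weighing extracts more by adding up many local measurements in one answer. The dtw-distance resists this approach. A warping path can shift a long part of the alignment at constant cost. If that part contains many measurements, the shift pays off, and the learner no longer knows what has been measured. This leaves three questions:

1. Can a dtw-query over a fixed alphabet return the sum of many prescribed measurements?
2. What is the query complexity of learning a binary time series?
3. What happens for time series with more than two levels?

We answer the first question affirmatively. We describe a query by a height profile, on which the boundaries between the runs of the hidden series seek peaks and troughs. Two incommensurable step sizes let us build a terrace only slightly lower than a peak. A run that exceeds a chosen length pushes its boundary from the peak to the terrace. The resulting loss is so small that polynomially many such losses cannot pay for one shift.

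The answer to the second question is $\Theta(n/\log n)$, with or without adaptivity. For the third question, we obtain $\Theta(n\log k/\log(nk))$ for $k$ levels and the squared cost, using three query values that may depend on $n$ and $k$.

Section 2 presents the construction and the main result. Section 3 treats larger alphabets and states the limitations. Section 4 concludes. All proofs are in the appendix.

## 2 Optimal Recovery from DTW-Distances

We first define the problem. Then we translate queries into profiles, construct profiles that measure many runs at once, and combine the measurements.

### 2.1 The DTW-Distance

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. Juxtaposition of sequences is concatenation, and $(c)^k$ consists of $k$ copies of $c$.

Let $x$ and $q$ be real sequences of lengths $m$ and $N$. A *warping path* is a sequence of points $(t,j)\in[m]\times[N]$ from $(1,1)$ to $(m,N)$ with steps in $\{(1,0),(0,1),(1,1)\}$. We call $t$ the *row* and $j$ the *column* of the point. For a fixed real $p\ge1$, the *dtw-distance* is
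$$D(x,q)=\min_\pi\sum_{(t,j)\in\pi}|x_t-q_j|^p,$$
where $\pi$ ranges over all warping paths. Taking the $p$-th root would not change the information in an answer.

A series factors uniquely into maximal constant segments, called *runs*. Collapsing each run to one element gives its *condensed form* (see Jain [8]). For a binary series $x$, we denote the number of runs by $R$ and their lengths by $r_1,\dots,r_R$. Run $\rho$ has *sign* $\sigma_\rho=+1$ if it consists of zeros and $\sigma_\rho=-1$ otherwise. The pair $(R,\sigma_1)$ determines the condensed form.

### 2.2 The Recovery Problem

The hidden series $x$ is binary and has an unknown length $m\in[n]$. The learner chooses a set $\Gamma\subset\mathbb R$ of *auxiliary values*. A query is a sequence $q$ over $\Gamma\cup\{0,1\}$, and its answer is $D(x,q)$. The learner is deterministic and must recover every $x$. It is *non-adaptive* if it chooses all queries in advance.

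The following is the counting bound of [7], with explicit parameters.

**Proposition 1.** *A learner with $a$ auxiliary values and queries of length at most $L$ needs at least $n/\big(2(a+2)\log(n+L)\big)$ queries, even if it is adaptive.*

### 2.3 Queries as Profiles

Let $\varepsilon=4^{-p-1}$. The function $w(y)=(1-y)^p-y^p$ is continuous and strictly decreasing on $[0,1]$. It satisfies $w(1-y)=-w(y)$ and $w(1/4)\ge4\varepsilon$. Hence, for every $z\in[-4,4]$ there is a unique value $\langle z\rangle\in[1/4,3/4]$ with
$$w(\langle z\rangle)=\varepsilon z .$$
We have $\langle-z\rangle=1-\langle z\rangle$. Matching $\langle z\rangle$ with 0 or with 1 costs at least $4\varepsilon$.

Fix $d\ge1$. For $\gamma\in[d]$, let $\beta_\gamma=1/\sqrt{\nu_\gamma}$, where $\nu_\gamma$ is the $\gamma$-th odd prime. We use the $2d+5$ auxiliary values
$$\Gamma=\{\langle z\rangle : z\in\Lambda\},\qquad \Lambda=\{0,\pm1,\pm4,\pm\beta_1,\dots,\pm\beta_d\}.$$
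For $p=d=1$, these are $\frac12$, $\frac12\pm\frac1{32}$, $\frac12\pm\frac18$, and $\frac12\pm\frac1{32\sqrt3}$.

A *profile* is a sequence $H=(H_0,\dots,H_N)$ with increments in $\Lambda$ and $H_N=0$. It defines the query $q(H)$ with elements $q_j=\langle H_j-H_{j-1}\rangle$. We put
$$C(H)=\tfrac12\sum_{j=1}^N\big(q_j^p+(1-q_j)^p\big).$$

Consider a warping path $\pi$ between $x$ and $q(H)$. The first point in each column is *leading*, and all other points are *extra*. Let $X(\pi)$ be the total cost of the extra points. Let $j_\rho$ be the number of columns whose leading point lies in one of the first $\rho$ runs. Then $0=j_0\le\dots\le j_R=N$. We call $j_1,\dots,j_{R-1}$ the *cuts* of $\pi$. Cut $\rho$ has sign $\sigma_\rho$ and *contributes* $\sigma_\rho H_{j_\rho}-1$ to the *score*
$$S(\pi)=\sum_{\rho=1}^{R-1}\big(\sigma_\rho H_{j_\rho}-1\big)-X(\pi)/\varepsilon .$$
Let $S(x,H)=\max_\pi S(\pi)$.

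**Proposition 2.** *For every profile $H$,*
$$D(x,q(H))=C(H)-\varepsilon\big(S(x,H)+R-1-\sigma_1H_0/2\big).$$

Thus, positive cuts seek peaks and negative cuts seek troughs. The run lengths limit how close consecutive cuts can be.

**Example 3.** Let $p=1$ and $H=(0,1,2,-2,-1,0)$. Then $q(H)=\frac1{32}(15,15,20,15,15)$. The series $(0,1,0)$ places its cuts at heights $2$ and $-2$. It has score 2 and distance $72/32$. The series $(0,1,1,0)$ must separate its cuts by two columns or pay for an extra point. It has score 1 and distance $74/32$. □

### 2.4 Measuring Many Runs at Once

Our profiles end with the *tail*
$$T=(0,1,0,-1)^n(0),$$
which accommodates all remaining cuts with contribution zero. They begin with an *anchor*, which holds an initial group of cuts. For $i\ge0$, the anchor is
$$A_i=(H_0,\dots,H_i,H_i/2),\qquad H_j=2\sigma_1(-1)^{j+1}.$$
Profiles will depend on at most two signs of the hidden series. A non-adaptive learner asks the queries for all choices of these signs.

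Let $\bar r_\rho$ be the least odd integer not smaller than $r_\rho$. Put $P_\rho=\bar r_1+\dots+\bar r_\rho$ and
$$h(i)=\max\{\rho : 0\le\rho\le R-1,\ P_\rho\le i\}.$$

**Proposition 4.** *We have $S(x,T)=S(x,(1)T)=0$ and $S(x,A_iT)=h(i)$.*

By Proposition 2, the profiles $T$ and $(1)T$ reveal $R$ and $\sigma_1$. The learner can then convert the answer for any profile into its score.

The measurement in Example 3 changes the score by one, which is too much to be repeated many times. The next result provides a substitute with a much smaller effect.

**Lemma 5.** *Fix $d$. For all $M\in\mathbb N$ and $\gamma\in[d]$ there are a number $0<\delta_\gamma<1/(3M)$ and a sequence $g_\gamma$ of length $O(M^2)$ such that*

1. *$g_\gamma$ begins and ends with 1 and has increments in $\Lambda$;*
2. *all elements of $g_\gamma$ lie in $[1/3,\,2-\delta_\gamma]$;*
3. *$M$ consecutive elements of $g_\gamma$, called its terrace, equal $2-\delta_\gamma$.*

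*The numbers $\delta_1,\dots,\delta_d$ are linearly independent over $\mathbb Q$ and satisfy $\delta_\gamma=\Omega(M^{-2})$.*

A *test* of size $J\in[M]$ assigns a threshold $k_l\in[M]$ and a color $\gamma_l\in[d]$ to each $l\in[J]$. Its *result* on $y\in\mathbb N^J$ consists of the $d$ counts
$$\kappa_\gamma(y)=\big|\{l:\gamma_l=\gamma,\ y_l>k_l\}\big|.$$

Given a test, an index $i$, and $e\in\{0,1\}$, put $h=h(i)$, $\tau=\sigma_{h+1}$, and $\tau'=(-1)^e\tau$. The *probing profile* is
$$H=A_i\,(0)^n\,B_0\,B_1B_1'\cdots B_JB_J'\,T .$$
The block $B_0$ is $\tau\cdot(1,2,1,0)$ if $e=1$ and is absent if $e=0$. For $l\in[J]$, the blocks are
$$B_l=\tau'\cdot\big((0)^M,1,2\big),\qquad B_l'=-\tau'\cdot\big((2)^{k_l},g_{\gamma_l},0\big).$$
All increments of $H$ lie in $\Lambda$.

**Proposition 6.** *Suppose that $h+e+2J\le R-1$ and that $r_\rho\le M$ for $h+2\le\rho\le h+e+2J$. Let $y_l=r_{h+e+2l}$ for $l\in[J]$. Then the probing profile satisfies*
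$$S(x,H)=h+e+2J-\sum_{\gamma=1}^d\delta_\gamma\,\kappa_\gamma(y).$$

Since the $\delta_\gamma$ are linearly independent, one query returns the complete result of the test. This answers the first question of the introduction.

### 2.5 The Query Complexity

Two tasks remain. The first is to determine the short runs of a segment with few tests. The number of tests must be governed by the total length of the segment, however unevenly that length is distributed among its runs.

**Proposition 7.** *Fix $d$, let $M$ be sufficiently large, and put $K=4\lceil\log^2M\rceil$. For every power of two $J\le M$ there is a family $\mathcal F_J$ of tests of size $J$ such that*

1. *the results of $\mathcal F_J$ on any $y\in\mathbb N^J$ with $\sum_ly_l\le M$ determine $\min(y_l,K)$ for all $l$;*
2. *$\sum_J|\mathcal F_J|\le C_1M/(d\log M)$ for an absolute constant $C_1$.*

*Construction and decoding take polynomial time.*

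The second task is to locate the ends of long runs. For $i\in[n]$, we use the *locating query* $q=\langle0\rangle^i\langle-4\rangle^n\langle-1\rangle^n$ and compute
$$V_i=\Big(D(x,q)-\sum_j(1-q_j)^p\Big)\Big/\varepsilon .$$

**Proposition 8.** *Suppose that position $i$ lies in a run of zeros other than the last run of $x$. Let this run have $\lambda$ positions up to and including $i$, and $\mu$ positions after $i$. Let $z$ be the number of zeros of $x$ after position $i$. Then*
$$\min(3\mu,\lambda)\le V_i-z\le3\mu .$$

In particular, $V_i-z<\lambda$ implies $V_i-z=3\mu$. Combining Propositions 6–8 gives the main result.

**Theorem 9.** *There is an absolute constant $C_0$ with the following property. For every $p\ge1$ and every integer $a\ge7$, there is a set of at most $a$ auxiliary values, independent of $n$, such that for all sufficiently large $n$, at most*
$$\frac{C_0\,n}{a\log n}$$
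*non-adaptive queries of length at most $8n$ recover every binary time series of length at most $n$.*

By Proposition 1, this is optimal in both $n$ and $a$ up to an absolute constant factor. In particular, adaptivity can save at most a constant factor.

### 2.6 Computational Issues

**Running time.** For fixed $a$ and $p$, all constructions are deterministic and take polynomial time. The decoder uses polynomially many arithmetic operations and comparisons. It finds the counts in Proposition 6 by trying the at most $(J+1)^d$ possibilities.

**Precision.** The irrational values do not make exact answers necessary. For $a=7$, the decoder only reads off integers and integer multiples of $\delta_1$. We use $M=\Theta(n^{1/4})$, so $\delta_1=\Omega(n^{-1/2})$. Hence, each answer may carry an additive error of $c\,n^{-1/2}$ for a sufficiently small constant $c=c(p)>0$.

## 3 Extensions and Limitations

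### 3.1 Time Series with More Than Two Levels

Hu et al. [7] left improved bounds for larger alphabets to future work. For the squared cost, the problem has a short solution if the query values may depend on $n$.

**Theorem 10.** *Let $p=2$ and $k\ge2$. Every time series over $\{0,\dots,k-1\}$ of length at most $n$ can be recovered from*
$$O\!\left(\frac{n\log k}{\log(nk)}\right)$$
*non-adaptive queries of length at most $n$ over the three values $3k-1$, $3k$, and $3k+1/(7kn)$. This is optimal up to a constant factor among adaptive learners with a constant number of query values and queries of polynomial length.*

### 3.2 Limitations

Theorem 9 uses at least seven auxiliary values, whereas the linear bounds in [1, 7] use one or two. We do not know whether $O(n/\log n)$ queries are possible with a single auxiliary value or, for $p=1$, with a fixed set of rational values. The constant $C_0$ is large, so the result is of asymptotic interest.

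## 4 Conclusion

A binary time series can be learned from $\Theta(n/\log n)$ non-adaptive dtw-queries over a fixed alphabet. This is the same order as for Hamming queries, although the length of the series is unknown and the alignment is chosen by the oracle. The learner controls the alignment by making the combined effect of all measurements smaller than the cost of one shift. This mechanism is unavailable for distances with integer costs. The corresponding non-adaptive problem for the edit distance remains open.

## A Proofs

Section A.1 proves the counting bound and the profile formula. Section A.2 analyzes anchors and probing profiles, and Section A.3 constructs the tests. Section A.4 completes the binary case. Section A.5 treats larger alphabets.

### A.1 Costs and Cuts

**Proof of Proposition 1.** A path has fewer than $n+L$ points. Its cost is determined by how often each of the $2(a+2)$ pairs of a hidden value and a query value occurs. Thus, a query has at most $(n+L)^{2(a+2)}$ possible answers. The decision tree of the learner has at least $2^n$ leaves, which gives the bound. □

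**Proof of Proposition 2.** A leading point in column $j$ and run $\rho$ costs
$$\tfrac12\big(q_j^p+(1-q_j)^p\big)-\tfrac\varepsilon2\,\sigma_\rho(H_j-H_{j-1}).$$
Hence, the cost of $\pi$ is
$$C(H)-\frac\varepsilon2\sum_{\rho=1}^R\sigma_\rho\big(H_{j_\rho}-H_{j_{\rho-1}}\big)+X(\pi).$$
The signs alternate and $H_N=0$, so the sum equals $2\sum_{\rho<R}\sigma_\rho H_{j_\rho}-\sigma_1H_0$. Minimizing over $\pi$ proves the assertion. □

Let $v_\rho$ be the number of extra points of $\pi$ in run $\rho$, and let $v=\sum_\rho v_\rho$. Every row contains a point, and every point costs at least $4\varepsilon$. Therefore,
$$j_\rho-j_{\rho-1}\ge r_\rho-v_\rho,\qquad X(\pi)/\varepsilon\ge4v. \tag{1}$$

Conversely, call integers $0=j_0<\dots<j_R=N$ *admissible* if $j_\rho-j_{\rho-1}\ge r_\rho$ for all $\rho$. Expanding run $\rho$ to length $j_\rho-j_{\rho-1}$ gives a path with these cuts and no extra points.

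**Lemma 11.** *Suppose that $H$ ends with $T$, whose first element has index $j^*$. Let $s\le R-1$, and let $0=j_0<\dots<j_s\le j^*$ satisfy $j_\rho-j_{\rho-1}\ge r_\rho$. Then this sequence has an admissible completion in which every new cut contributes zero.*

*Proof.* For $\rho=s+1,\dots,R-1$, let $j_\rho$ be the least index $j\ge\max(j_{\rho-1},j^*)+r_\rho$ with $H_j=\sigma_\rho$. This uses at most $r_\rho+3\le4r_\rho$ of the $4n$ steps of $T$. At least $r_R$ steps remain for the last run. □

### A.2 Anchors, Terraces, and Probes

We bound the score separately on each part of a profile. The cost of all extra points is charged to the anchor.

**Lemma 12.** *Suppose that $H$ begins with $A_i$, and let $h=h(i)$. For a path $\pi$, let $h'$ be the number of cuts at indices at most $i$. Let $E$ be their total contribution minus $X(\pi)/\varepsilon$. Then $E\le h$. If $E>h-1$, then $h'=h$ and $v=0$.*

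*Proof.* Cut $\rho\le h'$ contributes $1$ if $j_\rho\equiv\rho\pmod2$ and $-3$ otherwise. In the second case, we call it *bad*. Let $b$ be the number of bad cuts. We do not regard $j_0=0$ as bad.

Let $1\le\rho\le h'$. If neither $j_{\rho-1}$ nor $j_\rho$ is bad, their difference is odd. It is then at least $\bar r_\rho-2v_\rho$: for $v_\rho=0$ this follows from (1) and parity, and for $v_\rho\ge1$ from (1) alone. If one of them is bad, (1) gives the lower bound $\bar r_\rho-1-v_\rho$. Each bad cut affects at most two differences, so
$$i\ge j_{h'}\ge P_{h'}-2b-2v .$$

If $h'>h$, then $P_{h'}\ge i+h'-h$. Thus, $h'\le h+2b+2v$ holds in all cases, and
$$E\le h'-4b-4v\le h-2b-2v .$$
If $E>h-1$, then $b=v=0$ and $h-1<h'\le h$. □

**Proof of Proposition 4.** A cut at a height in $[-1,1]$ contributes at most zero. Together with Lemma 12, this gives all three upper bounds. For $T$ and $(1)T$, Lemma 11 with $s=0$ attains the bound. For $A_iT$, put $j_\rho=P_\rho$ for $\rho\le h(i)$. Each of these cuts contributes one, because $P_\rho\equiv\rho\pmod2$. Then apply Lemma 11. □

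**Proof of Lemma 5.** We omit the index $\gamma$. Write $\{\cdot\}$ for the fractional part and $\|\cdot\|$ for the distance to the nearest integer. Note that $\beta<2/3$.

Start at height 1 and repeat the following round: if adding $\beta$ would exceed 2, step down by 1; then step up by $\beta$. After $s$ rounds, the height is $1+\{s\beta\}$. The intermediate heights lie in $(1-\beta,1)$. Stop at the first $s$ with $\{s\beta\}>1-1/(3M)$, and put $\delta=1-\{s\beta\}$. Stay at this height for $M$ elements and return along the reversed sequence. The result has properties 1–3.

To bound $s$, let $u\ge1$ be an integer and let $u'$ be the integer nearest to $u\beta$. Then $|u^2/\nu-u'^2|\ge1/\nu$ and $u\beta+u'\le2u$. Hence,
$$\|u\beta\|\ge\frac1{2\nu u}. \tag{2}$$
By Dirichlet's approximation theorem, there is a $u\le3M$ with $\theta=\|u\beta\|<1/(3M)$. If $\{u\beta\}=1-\theta$, then $s\le u$. If $\{u\beta\}=\theta$, then $s\le u\lfloor1/\theta\rfloor$, because $1-\theta<\theta\lfloor1/\theta\rfloor<1$. In both cases, (2) gives $s\le18\nu M^2$. Applying (2) to $s$ gives $\delta=\Omega(M^{-2})$.

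Finally, $\delta_\gamma$ is an integer minus a positive integer multiple of $\beta_\gamma$. The numbers $1,\beta_1,\dots,\beta_d$ are linearly independent over $\mathbb Q$ [2]. Hence, so are $\delta_1,\dots,\delta_d$. □

Each block of a probing profile is a sign times a sequence with values in $[0,2]$. We call this sign the sign of the block.

**Lemma 13.** *The cuts in a block contribute at most 1 in total. If they contribute more than $2/3$, then the block contains exactly one cut, and this cut has the sign of the block.*

*Proof.* By symmetry, assume that the block is positive. Any indices $j\le j'\le j''$ in the block satisfy
$$\min(H_j,H_{j''})-H_{j'}\le5/3. \tag{3}$$
For $B_0$ and $B_l$, the left side is at most zero. In $B_l'$, we have $H_{j'}\ge1/3$ unless $j'$ is the last index, in which case $j''=j'$.

The cuts in a block are consecutive, so their signs alternate. Suppose first that there are $2s+1$ cuts and that the first is positive. If $s\ge1$, take three consecutive cuts with signs $+,-,+$. Delete the middle one and the lower of the other two. By (3), the deleted cuts contribute at most $5/3-2=-1/3$. The remaining signs still alternate. By induction, the total contribution is at most $1-s/3$.

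A negative cut at either end adds at most $-1$, and the total is then at most zero. A block without cuts contributes zero. □

**Proof of Proposition 6.** Put $U=h+e+2J$ and $\Delta=\sum_\gamma\delta_\gamma\kappa_\gamma(y)$. From $J\le M$ follows $\Delta<1/3$.

*Lower bound.* Put $j_\rho=P_\rho$ for $\rho\le h$. Place the next $e+2J$ cuts in the successive blocks as follows:

- In $B_0$ and $B_l$, choose the element of absolute value 2.
- In $B_l'$, choose the $k_l$-th element if $y_l\le k_l$, and the last element of the terrace otherwise.

The segment $(0)^n$ leaves enough room for run $h+1$. The two cuts in $B_lB_l'$ enclose run $h+e+2l$. They are $k_l$ apart if $y_l\le k_l$ and at least $M$ apart otherwise. All other consecutive cuts in the blocks are at least $M$ apart. Lemma 11 completes these cuts to an admissible sequence with score $U-\Delta$.

*Upper bound.* Let $\pi$ have maximum score. Then $S(\pi)>U-1/3$. The score consists of the following parts:

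- the quantity $E\le h$ of Lemma 12;
- at most zero for each cut at index $i+1$ or in $T$;
- $-1$ for each cut in $(0)^n$;
- at most 1 for each of the $e+2J$ blocks.

Consequently, $E>h-1$, no cut lies in $(0)^n$, and every block contributes more than $2/3$. By Lemmas 12 and 13, there are no extra points, exactly $h$ cuts lie at indices at most $i$, and each block contains exactly one cut, which has the sign of the block.

By (1), the cuts are distinct, so at most one lies at index $i+1$. If one did, the first block would contain cut $h+2$. This cut has sign $-\tau$, whereas the first block has sign $\tau$. Hence, the blocks contain the cuts $h+1,\dots,h+e+2J$ in order.

By (1), the two cuts in $B_lB_l'$ are at least $y_l$ apart. Suppose that $y_l>k_l$. Then the first cut misses the last element of $B_l$, or the second misses the first $k_l$ elements of $B_l'$. In both cases, they contribute at most $2-\delta_{\gamma_l}$ together. Summing gives $S(\pi)\le U-\Delta$. □

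### A.3 Construction of the Tests

We use two tools. The first is a variant of Lindström's Möbius-inversion method for coin weighing [11].

**Lemma 14.** *Let $\mathcal A$ consist of the subsets of $[3u]$ of size $u$, and let $\mathcal Z$ consist of those of size at most $u$. Then $|\mathcal Z|\le2|\mathcal A|\le2\cdot8^u$. If $G(Z)=\sum_{A\in\mathcal A}G_A(Z\cap A)$ for arbitrary real functions $G_A$, then every $A\in\mathcal A$ satisfies*
$$\sum_{Z\subseteq A}(-1)^{|Z|}G(Z)=\sum_{Z\subseteq A}(-1)^{|Z|}G_A(Z).$$

*Proof.* For $1\le j\le u$, we have $\binom{3u}{j-1}\le\frac12\binom{3u}{j}$. This gives the size bound. If $A'\ne A$, choose an element of $A\setminus A'$. Adding it to or removing it from $Z$ preserves $G_{A'}(Z\cap A')$ and changes the sign. Thus, the terms belonging to $A'$ cancel. □

The second tool is an expander graph, which we use in the manner of Sipser and Spielman [13]. For every square $V$ there is an explicit 8-regular multigraph on $V$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2<0.9\cdot8$ ([5]; [6, Theorem 8.2]). Take its $t$-th power and then the bipartite double cover. This graph has $V$ vertices on each side and degree $Q=8^t$. Put $\theta=0.9^t$. By the expander mixing lemma [6, Lemma 2.5], the number of edges between sets $Y,Y'$ on opposite sides is at most
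$$Qs^2/V+\theta Qs,\qquad s=\sqrt{|Y||Y'|}. \tag{4}$$

**Proof of Proposition 7.** Let $\bar y_l=\min(y_l,K)$. A *form* is an expression $\sum_{l\in I}f_l(\bar y_l)$ with functions $f_l:[K]\to\mathbb N_0$. It has *support* $I$, and it has *width* $b$ if all its values are below $2^b$. We write polylog for quantities bounded by a fixed power of $\log M$.

*Step 1: Forms that determine $\bar y$.* For $0\le\ell\le\log K$, let $\xi\in\{0,1\}^J$ consist of the binary digits of weight $2^\ell$ of $\bar y_1,\dots,\bar y_J$. It has at most $M/2^\ell$ ones. Put $t=\ell-\lceil\log(M/J)\rceil$.

If $t\le0$ or $J<K^3$, take each $\xi_l$ as a form of width one.

Otherwise, $Q=8^t\le K^3\le J$, and $\xi$ has at most $2^{-t}J\le\theta^2J$ ones. Choose a square $V$ with $J\le VQ\le4J$. Write the coordinates of $\xi$ on distinct edges of the above graph and zeros on the remaining edges. Choose a prime $\nu\in(Q,2Q]$. At each vertex, number the incident edges by $c\in[Q]$, denote their digits by $\xi_{(c)}$, and take the forms
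$$\sum_{c=1}^Q\xi_{(c)}\,\big(c^{\,j}\bmod\nu\big),\qquad 0\le j\le2\theta Q .$$
These are at most $24\theta J$ forms, each of width $6t+1$.

The decoder maintains the set $F$ of ones not yet identified and subtracts all identified ones from the forms. The form with $j=0$ then gives the degree of a vertex in $F$. If this degree is positive and at most $2\theta Q$, Newton's identities modulo $\nu$ give the polynomial whose roots are the numbers of the incident edges in $F$. The decoder identifies these edges and continues.

Suppose that it gets stuck with $F\ne\emptyset$. Let $Y,Y'$ be the sets of endpoints of $F$ on the two sides. Then $|F|>2\theta Qs$. From (4) follows $s>\theta V$. Hence, $|F|>2\theta^2QV\ge2\theta^2J$, a contradiction. Thus, the forms determine $\xi$.

Since $\sum_t0.9^t(6t+1)$ converges, the total width over all $\ell$ is $O(J\log(2M/J))+\text{polylog}$. Summing over the powers of two $J\le M$ gives $O(M)$. Each form has width $O(\log\log M)$ and a support of polylog size. Each index lies in polylog supports.

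*Step 2: Packing.* Put $u=\lfloor\frac16\log M\rfloor$. Forms $f$ and $f'$ of widths $b$ and $b'$ can be read from the single form $f+2^bf'$ of width $b+b'$. For each $J$, pack the forms greedily into forms of width at most $u/2$, which we call *words*. There are $O(M/\log M)$ words in total.

The support of a word meets polylog other supports. For each $J$, greedy coloring therefore partitions the words into polylog classes, each with pairwise disjoint supports. Split each class into groups of $d|\mathcal A|$ words, with $\mathcal A$ as in Lemma 14. Pad the last group with empty words.

*Step 3: Reading a group.* Index the words of a group by pairs $(\gamma,A)\in[d]\times\mathcal A$. For an index $l$ in the support of word $(\gamma,A)$, write its summand as
$$f_l(\bar y_l)=f_l(1)+\sum_{k=1}^{K-1}\alpha_{l,k}\,\mathbf 1[y_l>k],\qquad \alpha_{l,k}=f_l(k+1)-f_l(k).$$
For large $M$, we have $\sum_k|\alpha_{l,k}|\le K2^{u/2}\le2^{u-1}$. Hence, we can define a function $\phi_l$ on the subsets of $A$ that takes each value $k<K$ on exactly $|\alpha_{l,k}|$ subsets. We choose subsets of even size if $\alpha_{l,k}>0$ and of odd size if $\alpha_{l,k}<0$. On all remaining subsets, $\phi_l$ takes the value $M$, which $y_l$ never exceeds.

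For each $Z\in\mathcal Z$, form the test that gives $l$ the color $\gamma$ and the threshold $\phi_l(Z\cap A)$. Indices outside all supports receive threshold $M$ and any color. As a function of $Z$, the count of color $\gamma$ has the shape required by Lemma 14. Its alternating sum over $Z\subseteq A$ is therefore
$$\sum_l\sum_k\alpha_{l,k}\,\mathbf 1[y_l>k],$$
where $l$ ranges over the support of word $(\gamma,A)$. This is the value of the word minus a known constant.

Thus, at most $2|\mathcal A|$ tests read $d|\mathcal A|$ words. Since $|\mathcal A|\le\sqrt M$, the total number of tests is $O(M/(d\log M))+\sqrt M\cdot\text{polylog}$, with an absolute constant in the first term. The second term is negligible for large $M$. All steps take polynomial time. □

### A.4 Recovery of Binary Time Series

**Proof of Proposition 8.** After the normalization in $V_i$, the points of a path pay as follows. A leading point in a row with value 1 pays zero. A leading point in a row with value 0 pays $0$, $4$, or $1$ in the first, second, or third part of the query. An extra point pays at least 4.

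For the upper bound, match the first $i+\mu$ rows diagonally. The next row has value 1. Stretch it so that the remaining rows match the last columns one to one. This path pays $4\mu+(z-\mu)=z+3\mu$.

For the lower bound, consider any path and the run containing position $i$. We distinguish three cases.

1. *The run has no point in the first part.* Then each of its rows and each later row with value 0 pays at least 1. The total is at least $\lambda+z$.
2. *The run has points in the first and third parts.* Then all points in the second part belong to the run. They pay at least $4n\ge z+3\mu$.
3. *The run has a point in the first part and none in the third.* Suppose that $s$ rows after row $i$ have a point in the first part. Then this part contains at least $s$ extra points, so we can charge 4 to each of these rows. Among the other rows after row $i$, those in the run pay at least 4, and later rows with value 0 pay at least 1. The total is at least $4\mu+(z-\mu)$. □

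**Proof of Theorem 9.** Put
$$d=\lfloor(a-5)/2\rfloor\ge a/8,\qquad W=\lfloor n^{1/4}\rfloor,\qquad M=4W,$$
and take $K$ from Proposition 7. For large $n$, we have $K\le W$.

*Queries.* The learner asks:

1. the queries $(0)$, $(1)$, $q(T)$, and $q((1)T)$;
2. for every multiple $i$ of $W$ in $[0,2n]$, the queries of $A_iT$ and of the probing profiles for all tests in $\bigcup_J\mathcal F_J$, with both values of $e$ and all choices of $\sigma_1$ and $\tau$;
3. the reversals of the queries in item 2;
4. the locating query $q$ and its complement $1-q$ for every $i\in\mathcal I$, where $\mathcal I$ consists of $[K]$ and the multiples of $K/4$ in $[n]$.

Reversing both series preserves $D$, and so does complementing both. Hence, item 3 applies item 2 to the reversal of $x$, and item 4 covers runs of either value.

The number of queries is
$$O\Big(\frac nW\cdot\frac M{d\log M}\Big)+O\Big(\frac nW+\frac nK+K\Big).$$
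For sufficiently large $n$, this is $O(n/(a\log n))$ with an absolute constant. Every query has length at most $7n+O(M^3)\le8n$.

*The condensed form.* The answers to $(0)$ and $(1)$ are the numbers of ones and zeros. By Propositions 2 and 4, the decoder also knows $R$, all signs, and $h(i)$ for every $i$ in item 2.

*Short runs.* We show that the decoder can determine $\min(r_\rho,K)$ for $1<\rho<R$. For each $i$ in item 2, give run $h(i)+1$ a *left mark*. Run $\rho<R$ receives one left mark for each multiple of $W$ in $[P_{\rho-1},P_\rho)$. Define *right marks* in the same way from the reversal of $x$. Run 1 has a left mark, and run $R$ has a right mark.

Fix $1<\rho<R$. If run $\rho$ has at least two left marks, then $r_\rho\ge W\ge K$, and we are done. Otherwise, $r_\rho<2W$. Let $\rho^-<\rho$ be the nearest run with a left mark, and let $\rho^+>\rho$ be the nearest run with a right mark. The runs strictly between $\rho^-$ and $\rho$ have total length less than $W$. The same holds between $\rho$ and $\rho^+$. Thus, the runs strictly between $\rho^-$ and $\rho^+$ have total length less than $M$.

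After reversing $x$ if necessary, we may assume $\rho-\rho^-\le\rho^+-\rho$. Choose $i$ with $h=h(i)=\rho^--1$, and write $\rho=h+e+2l$ with $e\in\{0,1\}$ and $l\ge1$. Let $J$ be the power of two with $l\le J\le2l-1$. Then
$$h+e+2J\le\rho^-+2(\rho-\rho^-)-1\le\rho^+-1\le R-1 .$$
Hence, the runs $h+2,\dots,h+e+2J$ lie strictly between $\rho^-$ and $\rho^+$. In particular, $J\le M$, and the hypotheses of Proposition 6 hold. The decoder obtains the results of $\mathcal F_J$ on a vector $y$ with sum at most $M$ and $y_l=r_\rho$. Proposition 7 yields $\min(r_\rho,K)$.

*Remaining runs.* Process the runs $\rho=1,\dots,R-1$ in order. If $r_\rho$ is not yet known, then $\rho=1$ or $r_\rho\ge K$. By complementation, assume that the run consists of zeros.

The run contains an $i\in\mathcal I$ with $3\mu<\lambda$. If $r_\rho\ge K$, take the last multiple of $K/4$ in the run. If $\rho=1$ and $r_1<K$, take $i=r_1$.

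The decoder knows where the run starts. It scans $\mathcal I$ from this position and stops at the first $i$ with $V_i-z<\lambda$. By Proposition 8, it stops before leaving the run. Therefore, it knows $\lambda$ and $z$ at every step of the scan. When it stops, $V_i-z=3\mu$, which gives $r_\rho=\lambda+\mu$. Finally, the total length determines $r_R$. □

### A.5 Larger Alphabets

**Proof of Theorem 10.** Put $c=3k$ and $\eta=1/(7kn)$. The answer to a one-element query $(y)$ is $\sum_t(y-x_t)^2$. Three such queries determine this quadratic polynomial. They reveal the length $m$, and they reveal $x$ if $m=1$.

*Subset sums.* Let $J<m$. For $\zeta\in\{0,1\}^J$, consider the query
$$q^\zeta=(c+\eta\zeta_1,\dots,c+\eta\zeta_J,\,c-1).$$
Let $\pi^*$ match the first $J$ rows diagonally and all other rows to the last column.

We first show that $\pi^*$ is the unique optimal path for $\zeta=0$. Every point costs at least $4k^2$. A path whose last point in column $J$ lies in row $s$ costs at least
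$$\sum_{t\le s}(c-x_t)^2+4k^2\max(J-s,0)+\sum_{t>s}(c-1-x_t)^2 .$$
We have $1\le(c-x_t)^2-(c-1-x_t)^2<6k<4k^2$. Hence, this bound has its unique minimum at $s=J$, and only $\pi^*$ attains it.

The costs for $\zeta=0$ are integers, so every other path costs at least one more. Passing to a general $\zeta$ decreases no cost and increases the cost of $\pi^*$ by at most $n(6k\eta+\eta^2)<1$. Thus, $\pi^*$ remains optimal, and
$$D(x,q^\zeta)-D(x,q^0)=\sum_{t\le J}\zeta_t\big(2\eta(c-x_t)+\eta^2\big).$$
This reveals $\sum_{t\le J}\zeta_tx_t$.

*Number of queries.* For every power of two $J<n$, the learner asks enough subset sums to determine $J$ elements, together with the reversed queries. The value $J$ with $J<m\le2J$ then recovers all of $x$.

If $k\ge n^{1/20}$ or $n$ is bounded, the $J$ singletons suffice, for a total of $O(n)$ queries. Otherwise, put $u=\lfloor\frac16\log n\rfloor$ and $f=\lfloor(u-1)/\log k\rfloor=\Omega(\log n/\log k)$. Regard each segment of $f$ elements as a number in base $k$, and process these numbers in groups indexed by $A\in\mathcal A$. The digit with coefficient $k^j$ in number $A$ enters subset sum $Z\in\mathcal Z$ exactly when $Z\cap A$ is one of $k^j$ chosen subsets of even size. Lemma 14 recovers all numbers of the group. This takes $O(J/f+\sqrt n)$ queries for each $J$ and $O(n\log k/\log n)$ in total.

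*Lower bound.* Expand the squares in the cost of a path. The cost is determined by the sum of $x_t^2$ over all points and, for each query value, the number of its points and the sum of $x_t$ over them. These are constantly many integers, each bounded by a polynomial in $nk$. A query thus has $(nk)^{O(1)}$ possible answers, and there are at least $k^n$ hidden series. □
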